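\documentclass{article}

\usepackage{algorithm}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\numberwithin{equation}{section}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Multilevel Proximal Stochastic Newton Method and the\\
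Optimal Cost of Maintaining the Minimizer of a Changing Finite Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shi's PROXTONE method~\cite{shi} stores a quadratic model of each of the $n$ components of a regularized finite sum, with the aim of turning second order information into better convergence in the solution. For a fixed well-conditioned sum, the saving over gradient methods is at most logarithmic. We show that it is polynomial when the components are replaced one at a time and the minimizer must be reported after every replacement, and we determine it up to constant factors. With $b$ component evaluations per replacement, the best error of a randomized method is $\Theta(1/(b\sqrt n))$ with gradients and $\Theta(1/(b^2\sqrt n))$ with Hessians. For deterministic methods it is $\Theta(1/b)$ and $\Theta(1/b^2)$. Keeping the error below the influence of one sample therefore costs $\Theta(n^{1/4})$ evaluations per update, against $\sqrt n$ for the Newton updates used in data deletion. The optimal rate is attained by a multilevel version of PROXTONE, and for large $n$ the randomized bounds are also tight in both condition numbers. As a corollary, continual finite-sum minimization takes $\Theta(\sqrt{n/\epsilon})$ gradients for $n^{-3}\lesssim\epsilon\lesssim n^{-1}$, which closes the gap left by Mavrothalassitis et al.~\cite{continual}.
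\end{abstract}

\section{Introduction and problem statement}
\label{sec:introduction}

We study a sequence of regularized finite sums
\begin{equation}\label{eq:problem}
  \minimize_{x\in\reals^p}\; f_t(x):=\frac1n\sum_{i=1}^n g_{t,i}(x)+h(x),\qquad t=0,1,\dots,T .
\end{equation}
The losses $g_{t,i}$ are smooth and convex, and the regularizer $h$ is strongly convex and possibly non-smooth. The problems $f_{t-1}$ and $f_t$ differ in one component. After each such \emph{update}, a method must report an approximation $\hat x_t$ of the minimizer $x_t^\star$. This is the task of keeping a trained model current while samples are added, corrected or withdrawn, or while a window slides over a stream. We ask how small $\|\hat x_t-x_t^\star\|$ can be kept with an average of $b$ component evaluations per update, where $1\ll b\ll n$. In this introduction the smoothness and convexity parameters are constants, and $p$ and $T$ are polynomial in $n$. One update moves the minimizer by $O(1/n)$, so $1/n$ is the accuracy at which the output reflects an individual update.

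The simplest approach is to take one \emph{proximal full gradient} step
\[
  x\leftarrow\prox_{\alpha h}\Bigl(x-\frac{\alpha}{n}\sum_{i=1}^n\nabla g_{t,i}(x)\Bigr)
\]
every $n/b$ updates. This gives
\[
  \|\hat x_t-x_t^\star\|=O(1/b).
\]
With $b$ of order $n$, it is essentially the deletion method of Neel et al.~\cite{neel}.

Sampling does better. Mavrothalassitis et al.~\cite{continual} consider the insertion-only version of~\eqref{eq:problem}, which they call \emph{continual finite-sum minimization}. Their variance-reduced method solves all $n$ prefix problems to accuracy $\epsilon$ in function value with $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ gradients. In our terms,
\[
  \E\|\hat x_t-x_t^\star\|=\tilde O(b^{-3/2}).
\]
They also rule out a cost of $O(n\epsilon^{-\alpha})$ with $\alpha<1/4$ for a restricted class of first order methods.

Second order information gives a different improvement. PROXTONE~\cite{shi}, which joins the incremental models of~\cite{sfo,mairal} to the proximal Newton step of~\cite{lee}, iterates
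\begin{equation}\label{eq:proxtone}
  x\leftarrow\argmin_y\;\frac1n\sum_{i=1}^n q_i(y;z_i)+h(y).
\end{equation}
Here $q_i(\cdot\,;z_i)$ is the quadratic Taylor model of the $i$-th component at the point $z_i$ where it was last evaluated. This table suits~\eqref{eq:problem}, because an update changes only one of its entries. If $b$ further entries are refreshed per update in cyclic order, then
\[
  \|\hat x_t-x_t^\star\|=O(1/b^2).
\]
The Newton updates used for data deletion~\cite{guo,sekhari,suriyakumar} have error $O(m^2/n^2)$ after $m$ deletions, so they give the same bound when rebuilt every $n/b$ updates. Accuracy $1/n$ then costs $\sqrt n$ evaluations per update.

Our main result identifies the best possible error. Each entry of the following table is attained, and in high dimension none can be improved by more than a constant factor.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & \multicolumn{2}{c}{error with $b$ evaluations per update} & \multicolumn{2}{c}{evaluations per update for error $1/n$}\\
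oracle & deterministic & randomized & deterministic & randomized\\
\hline
first order  & $1/b$   & $1/(b\sqrt n)$   & $n$       & $n^{1/2}$\\
second order & $1/b^2$ & $1/(b^2\sqrt n)$ & $n^{1/2}$ & $n^{1/4}$\\
\hline
\end{tabular}
\end{center}
To our knowledge, the two randomized upper bounds and all four lower bounds are new. The lower bounds make no assumption on how a method forms its queries. Those in the first row hold for quadratic components, so the gap between the rows is due to the Hessian oracle and not to additional smoothness.

The best rate is attained by \emph{multilevel PROXTONE}. Stale models in~\eqref{eq:proxtone} can all err in the same direction. We remove this bias with a hierarchy of random tables, each smaller and more recent than the one it corrects. What remains is a sampling error, smaller by a factor $\sqrt n$. As in the original method, an iteration solves one regularized quadratic subproblem and evaluates $O(1)$ components on average.

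For a fixed sum, much is known about the value of Hessians. Local rates for~\eqref{eq:proxtone} are proved in~\cite{rodomanov,kovalev}, and lower bounds in~\cite{arjevani}. The second order oracle complexity of convex finite sums was recently determined up to logarithms in~\cite{tsedenov,zhang}. These results concern ill-conditioning or the number of correct digits: at constant condition number, gradient methods already need only $O(\log(1/\epsilon))$ passes~\cite{xiao}. Moving minimizers have been studied with exact derivatives~\cite{simonetto} and with noisy gradients~\cite{cutler}, in models without the finite-sum structure.

Several of our tools come from earlier work. Telescoping sums with decreasing sample sizes are the multilevel Monte Carlo method of Heinrich~\cite{heinrich}. Nested and tree-shaped gradient estimators appear in~\cite{snvrg,asi}, and Taylor models serve as control variates in~\cite{gower,svrc}. The sharp dependence on the Hessian Lipschitz constant uses the self-bounding inequality of Zhang et al.~\cite{zhang}. Our first order method is SARAH~\cite{sarah} with a correction for the update, and our contribution there is the tracking bound. The lower bounds use resisting oracles~\cite{nemirovski}, random rotations~\cite{woodworth}, and the hidden bumps familiar from numerical integration~\cite{novak}.

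Section~\ref{sec:method} describes the methods, Section~\ref{sec:analysis} states the upper and lower bounds and their consequences, and Section~\ref{sec:conclusions} lists what remains open. The proofs are in the Appendix.

\subsection{Notations and Assumptions}
\label{sec:notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $n\ge2$ and $g_t=\frac1n\sum_i g_{t,i}$. Each result says which of the following assumptions it needs.
\begin{itemize}
\item[(A1)] The function $h$ is proper, closed and $\mu$-strongly convex, with $\mu>0$.
\item[(A2)] Update $t$ changes only the component in one slot $j_t$, and $\|\nabla g_{t,j_t}(x)-\nabla g_{t-1,j_t}(x)\|\le\Gamma$ for all $x\in\dom h$.
\item[(A3)] Every component is convex on $\reals^p$ and has an $L$-Lipschitz gradient, with $L\ge\mu$.
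\item[(A4)] Every component is convex on $\reals^p$ and has a $K$-Lipschitz Hessian, with $K>0$.
\end{itemize}

The sequence of problems is fixed in advance. A method knows $h$, the parameters and, unless stated otherwise, the initial solution $x_0^\star$. At time $t$ it is told $j_t$, and it may evaluate any component that has appeared so far at any point. One \emph{call} returns the value and the gradient for a first order method, and also the Hessian for a second order method. A method has \emph{budget} $b$ if it makes at most $bT$ calls in expectation on every instance. Its \emph{error} is $\max_t(\E\|\hat x_t-x_t^\star\|^2)^{1/2}$. The bounds are expressed through
\[
  R=\frac{\Gamma}{\mu},\qquad \kappa_1=\frac L\mu,\qquad \kappa_2=\frac{KR}{\mu},\qquad \psi(u)=\min\{u,\sqrt u\},
\]
and
\begin{equation}\label{eq:rates}
  \eps_1=\frac{R}{b\sqrt n}\sqrt{\kappa_1},\qquad
  \eps_2=\frac{R}{b\sqrt n}\,\psi\Bigl(\frac{\kappa_2}{b}\Bigr).
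\end{equation}

Our methods spread each update over an integer number $b$ of iterations. For $k=(t-1)b+j$ with $0\le j\le b$, put
\[
  g_i^k=\Bigl(1-\frac jb\Bigr)g_{t-1,i}+\frac jb\,g_{t,i},\qquad
  g^k=\frac1n\sum_{i=1}^n g_i^k,\qquad f^k=g^k+h,\qquad x_\star^k=\argmin f^k .
\]
Evaluating $g_i^k$ takes at most two calls, and $g_i^k$ inherits (A3) and (A4). Let
\[
  \delta=\frac{\Gamma}{nb},\qquad \sigma_k(x)=\dist\bigl(0,\nabla g^k(x)+\partial h(x)\bigr).
\]
By (A2), $\|\nabla g^{k+1}-\nabla g^k\|\le\delta$ on $\dom h$. Together with strong convexity, this gives
\begin{equation}\label{eq:sigma}
  \sigma_k(x)\le\sigma_j(x)+|k-j|\,\delta,\qquad
  \|x-x_\star^k\|\le\frac{\sigma_k(x)}{\mu},\qquad
  f^k(x)-f^k(x_\star^k)\le\frac{\sigma_k(x)^2}{2\mu}.
\end{equation}
In particular, $\|x_\star^k-x_\star^j\|\le|k-j|\delta/\mu$, and one update moves the minimizer by at most $R/n$.

\section{The multilevel PROXTONE method}
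\label{sec:method}

Let $N$ be the power of two with $n\le N<2n$. The \emph{width} of an iteration $a$ is $w(a)=\gcd(a,N)$. If $w(a)<N$, the \emph{parent} of $a$ is $a'=a-w(a)$. Starting at $k$ and passing to parents, we reach $k_\circ=N\lfloor k/N\rfloor$. Let $\cC(k)$ be the set of iterations visited before $k_\circ$. We call them the \emph{nodes} of $k$. Their widths are the distinct powers of two in the binary expansion of $k-k_\circ$. Hence
\begin{equation}\label{eq:age}
  |\cC(k)|\le\log_2N,\qquad\text{and}\qquad k+1-a\le k+1-a'\le 2w(a)\quad\text{for } a\in\cC(k).
\end{equation}

At an iteration $a$ with $w(a)<N$, we draw a list $S_a$ of
\[
  |S_a|=\bigl\lceil w(a)^{3/2}N^{-1/2}\bigr\rceil
\]
independent uniform indices from $\{1,\dots,n\}$. The list is kept for as long as $a$ remains a node. At iteration $k$, let $q_i(\cdot\,;z)$ be the quadratic Taylor model of $g_i^{k+1}$ at $z$. The table in~\eqref{eq:proxtone} is replaced by
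\begin{equation}\label{eq:model}
  Q^k(x)=\frac1n\sum_{i=1}^n q_i(x;x^{k_\circ})
  +\sum_{a\in\cC(k)}\frac1{|S_a|}\sum_{i\in S_a}\bigl[q_i(x;x^a)-q_i(x;x^{a'})\bigr].
\end{equation}

\begin{algorithm}[H]
\caption{Multilevel PROXTONE}
\label{alg:ml}

\textbf{Input}: $x^0=x_0^\star$ and an integer $b\ge1$.

1: \textbf{for} $k=0,1,\dots,bT-1$ \textbf{do}

2: If $k=(t-1)b$, receive update $t$. Evaluate the new component at every point where the table holds a model for slot $j_t$.

3: If $N$ divides $k$, clear the table and evaluate all components at $x^k$. Otherwise draw $S_k$, evaluate its components at $x^k$ and $x^{k'}$, and discard the lists $S_a$ with $a\notin\cC(k)$.

4: Set $x^{k+1}=\argmin_x\,[Q^k(x)+h(x)]$ if $\nabla^2Q^k\succeq-\frac\mu2I$, and $x^{k+1}=x^k$ otherwise.

5: \textbf{end for}

\textbf{Output}: at time $t$, the projection $\hat x_t$ of $x^{bt}$ onto the ball with center $x_0^\star$ and radius $Rt/n$.
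\end{algorithm}

The test in Step~4 and the projection guard against an event of small probability. The method has no step size and uses neither $L$ nor $K$.

To count calls, note that a width $w<N$ occurs once in every $2w$ iterations. The lists therefore cost
\[
  O\Bigl(\sum_{w}\frac{1+w^{3/2}N^{-1/2}}{w}\Bigr)=O(1)
\]
calls per iteration on average, where $w$ runs over the powers of two below $N$. The full passes add $O(1)$ per iteration after the first. At any time the lists have total length $O(n)$, and they are independent of $j_t$, so Step~2 costs $O(1)$ calls in expectation. The total is $O(n+bT)$. The table takes $O(np^2)$ memory, as in PROXTONE. Keeping~\eqref{eq:model} as a running sum takes $O(p^2)$ arithmetic per call, apart from Step~4.

For the analysis we write~\eqref{eq:model} in a second form. Let $q=\frac1n\sum_iq_i$, and define the sampling error of node $a$ by
\[
  Z_a(x)=\frac1{|S_a|}\sum_{i\in S_a}\bigl[q_i(x;x^a)-q_i(x;x^{a'})\bigr]-\bigl[q(x;x^a)-q(x;x^{a'})\bigr].
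\]
The exact differences telescope, so
\begin{equation}\label{eq:telescope}
  Q^k(x)=q(x;x^k)+\sum_{a\in\cC(k)}Z_a(x).
\end{equation}
Thus Step~4 is the exact proximal Newton step at $x^k$, perturbed by one centered quadratic for each node.

When Hessians are unavailable, we use Algorithm~\ref{alg:fo}. The vector $d^k$ in Step~3 involves only the slot being updated, so two calls give it exactly.

\begin{algorithm}[H]
\caption{Proximal SARAH for a changing sum}
\label{alg:fo}

\textbf{Input}: $x^0\in\dom h$ and an integer $b\ge1$. Let $\eta=1/(8L)$, $m=n+\lceil56\kappa_1\rceil$ and $v^0=\nabla g^0(x^0)$.

1: \textbf{for} $k=0,1,\dots$ \textbf{do}

2: Set $x^{k+1}=\prox_{\eta h}(x^k-\eta v^k)$. If $k=bt$, report $\hat x_t=x^{k+1}$, and stop if $t=T$.

3: Draw $i$ uniformly. Let $\Delta^k=\nabla g_i^k(x^{k+1})-\nabla g_i^k(x^k)$ and $d^k=\nabla g^{k+1}(x^{k+1})-\nabla g^k(x^{k+1})$.

4: Set $v^{k+1}=\nabla g^{k+1}(x^{k+1})$ if $m$ divides $k+1$, and $v^{k+1}=v^k+\Delta^k+d^k$ otherwise.

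5: \textbf{end for}
\end{algorithm}

\section{Convergence Analysis}
\label{sec:analysis}

We begin with the guarantee for the multilevel method.

\begin{theorem}\label{thm:ml}
There are absolute constants $c,C>0$ with the following property. Assume (A1), (A2), (A4) and $1\le b\le n\le T$. Let $\Lambda\ge\ln\bigl(2pT(1+R/\eps_2)\bigr)$, and suppose that
\begin{equation}\label{eq:local}
  \eps_2\le\frac{c\,\mu}{K\Lambda^2}.
\end{equation}
Then Algorithm~\ref{alg:ml} has budget $Cb$ and satisfies
\[
  \E\|\hat x_t-x_t^\star\|^2\le C\eps_2^2\qquad\text{for every }t\le T.
\]
Moreover, with probability at least $1-e^{-\Lambda}$, simultaneously for all $t\le T$,
\[
  \|\hat x_t-x_t^\star\|\le C\sqrt\Lambda\,\eps_2
  \qquad\text{and}\qquad
  f_t(x^{bt})-f_t(x_t^\star)\le C\Lambda\mu\eps_2^2 .
\]
\end{theorem}

Two comments help to read this bound.
\begin{itemize}
\item Within the range of the theorem, the number of calls per update that gives error $\epsilon$ is
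\[
  O\Bigl(1+\min\Bigl\{\Bigl(\frac{\kappa_2R}{\epsilon\sqrt n}\Bigr)^{1/2},\ \Bigl(\frac{\kappa_2R^2}{n\epsilon^2}\Bigr)^{1/3}\Bigr\}\Bigr).
\]
It has no logarithmic factor and does not involve $L$.
\item Up to $\Lambda^2$, condition~\eqref{eq:local} says that the target accuracy lies within the radius $\mu/K$ of quadratic convergence of Newton's method. The stored models need not lie there. They can be farther from the solution by a factor of almost $n^{1/3}$.
\end{itemize}

The first order bound needs only an averaged form of (A3):
\begin{equation}\label{eq:coco}
  \frac1n\sum_{i=1}^n\|\nabla g_{t,i}(x)-\nabla g_{t,i}(y)\|^2\le L\,\langle\nabla g_t(x)-\nabla g_t(y),x-y\rangle
  \qquad\text{for }x,y\in\dom h .
\end{equation}
Assumption (A3) implies~\eqref{eq:coco} by~\cite[Theorem~2.1.5]{nesterov}.

\begin{theorem}\label{thm:fo}
Assume (A1), (A2), and~\eqref{eq:coco} for all $t$ with $L\ge\mu$. For every integer $b\ge1$, Algorithm~\ref{alg:fo} makes $O(n+bT)$ calls and satisfies
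\[
  \E\,\sigma_{bt}(\hat x_t)^2\le2\,\E\,\sigma_0(x^0)^2+112\,m\kappa_1\delta^2\qquad\text{for every }t\le T.
\]
In particular, its error is at most $C\eps_1$ if $x^0=x_0^\star$ and $\kappa_1\le n$.
\end{theorem}

For comparison we record the two deterministic bounds from the introduction, which are essentially known.

\begin{proposition}\label{prop:det}
Assume (A1) and (A2). Under (A3), one proximal full gradient step every $n$ iterations has error at most $(\kappa_1+1)R/b$. Under (A4), cyclic PROXTONE has error at most $2\kappa_2R/b^2$ whenever $b\ge2\kappa_2$. Both make $O(n+bT)$ calls.
\end{proposition}

The next theorem shows that these rates cannot be improved.

\begin{theorem}\label{thm:lower}
Let $1\le\kappa_1\le n\le T$, $1\le b\le2^{-12}n$ and $p\ge nT$. For every method with budget $b$ there is an instance satisfying (A1)--(A4) on which its error is at least
\begin{itemize}
\item[(i)] $c\,\eps_1$, if the method is first order;
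\item[(ii)] $c\,R/b$, if it is first order and deterministic;
\item[(iii)] $c\min\{\eps_1,\eps_2\}$, if it is second order;
\item[(iv)] $c\,(R/b)\min\{1,\kappa_2/b\}$, if it is second order and deterministic.
\end{itemize}
The instances in (i) and (ii) are quadratic. In all four cases the updates replace linear functions by linear functions, and the bounds hold even if the method is told all updates in advance.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $\Lambda=\ln\bigl(2pT(1+R/\eps_2)\bigr)$. For a sufficiently large absolute constant $C$, suppose that $C\le b\le n/C$, $T\ge n$, $p\ge nT$ and $n\ge C\kappa_1^3\Lambda^4$. Over the instances satisfying (A1)--(A4), the smallest worst-case error of a method with budget $b$ is, up to absolute constants,
\[
  \frac{R}{b\sqrt n}\sqrt{\kappa_1}\quad\text{(first order)},\qquad\qquad
  \frac{R}{b\sqrt n}\min\Bigl\{\sqrt{\kappa_1},\ \sqrt{\frac{\kappa_2}{b}},\ \frac{\kappa_2}{b}\Bigr\}\quad\text{(second order)}.
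\]
For first order methods, $n\ge\kappa_1$ suffices in place of $n\ge C\kappa_1^3\Lambda^4$.
\end{corollary}

To see this, run the algorithms with their parameter $b$ reduced by a constant factor, which changes~\eqref{eq:rates} by constant factors. If $\eps_1\le\eps_2$, use Algorithm~\ref{alg:fo} for both oracles. Otherwise $\kappa_2/b<\kappa_1$, so $K\eps_2/\mu\le\kappa_1^{3/2}/\sqrt n$ and~\eqref{eq:local} holds. Theorem~\ref{thm:lower} gives the matching lower bounds. In this range, Hessians help by more than a constant factor exactly when $b\gg\kappa_2/\kappa_1$.

We next turn to the continual problem of~\cite{continual}. Functions $F_1,\dots,F_n$ arrive in order. On a closed convex set $\cD$, their gradients are $L$-Lipschitz and bounded by $\Gamma$, and every prefix average $\bar F_t=\frac1t\sum_{i\le t}F_i$ is $\mu$-strongly convex. After $F_t$ arrives, a method must report $\hat x_t\in\cD$ with $\E\bar F_t(\hat x_t)-\min_{\cD}\bar F_t\le\epsilon$.

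\begin{corollary}\label{cor:continual}
Fix $\mu$, $\Gamma$ and $L\ge2\mu$, and let constants depend on them. The continual problem can be solved with $O(n+\sqrt{n/\epsilon})$ first order calls. If $\epsilon\le c/n$, then in sufficiently high dimension every randomized first order method needs $\Omega(\min\{n^2,\sqrt{n/\epsilon}\})$ calls in expectation on some instance.
\end{corollary}

The complexity is therefore $\Theta(\sqrt{n/\epsilon})$ for $n^{-3}\le\epsilon\le c/n$. At $\epsilon=n^{-3}$ this equals $n\epsilon^{-1/3}$, so no method has cost $O(n\epsilon^{-\alpha})$ with $\alpha<1/3$. Elsewhere in this range it improves on the upper bound of~\cite{continual} by the factor $(n^3\epsilon)^{1/6}$.

Finally, on random data the minimizer moves more slowly than in the worst case, and Algorithm~\ref{alg:ml} benefits without any change.

\begin{theorem}\label{thm:iid}
Assume (A1), (A4) and $T\ge n$. Suppose that the initial components and their replacements are independent and identically distributed, that the slots are replaced in cyclic order, and that the gradients of any two possible components differ by at most $\Gamma$ on $\dom h$. Let $\Lambda\ge\ln(2pT)$ and $n\ge C\kappa_2^2\Lambda^2$. With probability at least $1-2e^{-\Lambda}$, Algorithm~\ref{alg:ml} with $b=1$ satisfies
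\[
  \|\hat x_t-x_t^\star\|\le C\kappa_2R\,(\Lambda/n)^{3/2}\qquad\text{for all }t\le T.
\]
\end{theorem}

On such a sliding window, a constant number of calls per sample keeps the error below $R/n$, the scale of one sample's influence, by a factor of almost $\sqrt n$.

\section{Conclusions}
\label{sec:conclusions}

When the data change, Hessians reduce the cost of maintaining the solution by a polynomial factor, even for well-conditioned problems. Among deterministic methods, the table of PROXTONE already makes optimal use of them. Multilevel sampling divides the error by a further $\sqrt n$, and no method does better.

Some questions remain. We do not know the optimal second order error when $\eps_2<\eps_1$ and~\eqref{eq:local} fails, or the optimal first order error when $\kappa_1>n$. Our deterministic first order bounds differ by a factor of order $\kappa_1$. The costs we prove are amortized, and Theorem~\ref{thm:ml} does not cover updates chosen in response to the reported iterates. We have not proved a lower bound to match Theorem~\ref{thm:iid}.

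\appendix
\section*{Appendix}

The results of Section~\ref{sec:analysis} are proved below in the order in which they were stated.

\section{Proof of Theorem~\ref{thm:ml}}
\label{app:ml}

The number of calls was bounded in Section~\ref{sec:method}. For the error we need two lemmas. At iteration $k$, write
\[
  \rho_i(x;z)=\nabla g_i^{k+1}(x)-\nabla q_i(x;z),\qquad \rho=\frac1n\sum_{i=1}^n\rho_i .
\]
By (A4), $\|\rho_i(x;z)\|\le\frac K2\|x-z\|^2$.

\begin{lemma}\label{lem:residual}
Let $y=x_\star^{k+1}$ and $\sigma_{k+1}(z)\le s$. Then
\[
  \|z-y\|\le\frac s\mu,\qquad
  \max_i\|\rho_i(y;z)\|\le\frac{Ks^2}{2\mu^2},\qquad
  \frac1n\sum_{i=1}^n\|\rho_i(y;z)\|^2\le\frac{4Ks^3}{\mu^2}.
\]
\end{lemma}

\begin{proof}
The first two bounds follow from~\eqref{eq:sigma}. The third uses~\cite[Lemma~5.1]{zhang}, whose short proof we include. Drop the superscript $k+1$, fix $v=y-z$, and let
\[
  \phi_i(u)=g_i(u+v)-g_i(u)-\langle\nabla g_i(u),v\rangle\ge0 .
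\]
Both $u\mapsto\nabla g_i(u+v)-\nabla g_i(u)$ and $u\mapsto\nabla^2g_i(u)v$ are $K\|v\|$-Lipschitz, so $\nabla\phi_i$ is $2K\|v\|$-Lipschitz. A nonnegative function with an $\ell$-Lipschitz gradient satisfies $\|\nabla\phi\|^2\le2\ell\phi$. Hence
\[
  \|\rho_i(y;z)\|^2=\|\nabla\phi_i(z)\|^2\le4K\|v\|\,\phi_i(z).
\]
Take $\xi\in\nabla g(z)+\partial h(z)$ with $\|\xi\|\le s$. Convexity of $g$, monotonicity of $\partial h$ and $-\nabla g(y)\in\partial h(y)$ give
\[
  \frac1n\sum_i\phi_i(z)\le\langle\nabla g(y)-\nabla g(z),v\rangle\le-\langle\xi,v\rangle\le\frac{s^2}{\mu}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bernstein}
Let $X_1,\dots,X_m$ be independent copies of a random vector in $\reals^p$, or of a random symmetric $p\times p$ matrix, with $\|X\|\le B$ and $\E\|X\|^2\le v^2$. With probability at least $1-2pe^{-5\Lambda}$,
\[
  \Bigl\|\frac1m\sum_{j=1}^mX_j-\E X\Bigr\|\le
  C\min\Bigl\{v\sqrt{\frac\Lambda m}+\frac{B\Lambda}{m},\ B\sqrt{\frac\Lambda m}\Bigr\}.
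\]
\end{lemma}

The first expression is the matrix Bernstein inequality~\cite[Theorem~1.6]{tropp}. Since we may take $v\le B$, it implies the second when $\Lambda\le m$. When $\Lambda>m$, the second follows from the trivial bound $2B$.

\paragraph{Parameters.}
Put
\[
  \theta=\frac{KN\delta}{\mu^2},\qquad D=\sqrt N\,\delta\,\psi(\theta),\qquad A=C_1\sqrt\Lambda\,D .
\]
The absolute constant $C_1$ is fixed below. Write $c_1\le1/3$ for the constant in~\eqref{eq:local}. It is chosen small after $C_1$. Since $\kappa_2/b\le\theta\le2\kappa_2/b$, we have $\mu\eps_2\le D\le3\mu\eps_2$. Therefore~\eqref{eq:local} gives
\begin{equation}\label{eq:small}
  \Lambda^2\frac{KD}{\mu^2}=\Lambda^2\frac{\theta\,\psi(\theta)}{\sqrt N}\le3c_1 .
\end{equation}
Also $\Lambda\ge1$ and $\log_2N\le2\Lambda$. Considering $\theta\le1$ and $\theta\ge1$ separately in~\eqref{eq:small}, we get
\begin{equation}\label{eq:small2}
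  \theta\sqrt{\Lambda/N}\le\sqrt{3c_1}\le1 .
\end{equation}

Let $\cH_k$ be the event that $\sigma_j(x^j)\le A$ for all $j\le k$. It is determined before $S_k$ is drawn, and $\cH_0$ always holds. We will show that with high probability every $\cH_k$ holds.

\paragraph{The error of one node.}
Fix $k$ and $a\in\cC(k)$. Put $y=x_\star^{k+1}$, $w=w(a)$ and $\lambda=w/N$, so that $|S_a|\ge\lambda^{3/2}N$. Condition on the history before $S_a$ is drawn, and suppose that $\cH_a$ holds.

The points $x^a$ and $x^{a'}$ are then fixed. The point $y$ and the functions $g_i^{k+1}$ are not random, although they may belong to a later time. Consequently $\nabla Z_a(y)$ and $\nabla^2Z_a$ are centered sample means of
\[
  X_i=\rho_i(y;x^{a'})-\rho_i(y;x^a)\qquad\text{and}\qquad
  Y_i=\nabla^2g_i^{k+1}(x^a)-\nabla^2g_i^{k+1}(x^{a'})
\]
over independent uniform indices $i$. This is why we measure the gradient error at $y$: the later iterates depend on $S_a$, but $y$ does not.

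By~\eqref{eq:sigma} and~\eqref{eq:age}, both $\sigma_{k+1}(x^a)$ and $\sigma_{k+1}(x^{a'})$ are at most $s=A+2w\delta$. Lemma~\ref{lem:residual} gives
\begin{equation}\label{eq:summands}
  \|X_i\|\le\frac{Ks^2}{\mu^2},\qquad
  \frac1n\sum_i\|X_i\|^2\le\frac{16Ks^3}{\mu^2},\qquad
  \|Y_i\|\le\frac{2Ks}{\mu}.
\end{equation}

Call the node \emph{short} if $w\delta\le A$. Then $s\le3A$, and for every sample
\begin{equation}\label{eq:short}
  \|\nabla Z_a(y)\|\le\frac{18KA^2}{\mu^2},\qquad \|\nabla^2Z_a\|\le\frac{12KA}{\mu}.
\end{equation}

Otherwise the node is \emph{long}. Then $s\le3\lambda N\delta$, and~\eqref{eq:summands} yields
\[
  \|X_i\|\le9\lambda^2\theta N\delta,\qquad
  \Bigl(\frac1n\sum_i\|X_i\|^2\Bigr)^{1/2}\le21\lambda^{3/2}\psi(\theta)N\delta,\qquad
  \|Y_i\|\le6\lambda\theta\mu .
\]
The middle inequality comes from the first bound in~\eqref{eq:summands} when $\theta\le1$, and from the second when $\theta\ge1$. Dividing by $\sqrt{|S_a|}$ gives
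\begin{equation}\label{eq:long-mean}
  \bigl(\E\,\mathbf 1_{\cH_a}\|\nabla Z_a(y)\|^2\bigr)^{1/2}\le21\lambda^{3/4}D .
\end{equation}
Next, by Lemma~\ref{lem:bernstein}, with conditional probability at least $1-4pe^{-5\Lambda}$,
\begin{equation}\label{eq:long}
  \|\nabla Z_a(y)\|\le C\lambda^{1/2}\sqrt\Lambda\,D,\qquad
  \|\nabla^2Z_a\|\le C\lambda^{1/4}\theta\mu\sqrt{\Lambda/N}.
\end{equation}
The Hessian bound, and the gradient bound for $\theta\le1$, use the second expression in the lemma. For $\theta\ge1$, the first expression gives $C(\lambda^{3/4}\sqrt\Lambda D+\lambda^{1/2}\Lambda\theta\delta)$, and
\[
  \Lambda\theta\delta=\sqrt\Lambda\,D\sqrt{\Lambda\theta/N}\le\sqrt\Lambda\,D
\]
by~\eqref{eq:small2}. The constants in~\eqref{eq:long} do not depend on $C_1$ or $c_1$.

Let $\cG$ be the event that there is no pair $(k,a)$, with $a$ a long node of $k$, for which $\cH_a$ holds and~\eqref{eq:long} fails. There are at most $bT\log_2N\le T^3$ pairs. By the choice of $\Lambda$,
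\begin{equation}\label{eq:failure}
  \Pr(\cG^c)\le4pT^3e^{-5\Lambda}\le\min\Bigl\{e^{-\Lambda},\ \frac{\eps_2^2}{8T^2R^2}\Bigr\}.
\end{equation}

\paragraph{One iteration.}
Suppose that $\cG$ and $\cH_k$ hold, and let $Z=\sum_{a\in\cC(k)}Z_a$. The values of $\lambda$ at different nodes are distinct negative powers of two, so the bounds~\eqref{eq:long} sum geometrically. In particular,
\[
  \zeta_k:=\sum_{a\in\cC(k)\text{ long}}\|\nabla Z_a(y)\|\le C_0\sqrt\Lambda\,D
\]
for an absolute constant $C_0$. Fix $C_1=5(C_0+2)$. By~\eqref{eq:short}, \eqref{eq:long}, \eqref{eq:small} and~\eqref{eq:small2},
\[
  \|\nabla^2Z\|\le\frac{24\Lambda KA}{\mu}+C\theta\mu\sqrt{\Lambda/N}
  \le\bigl(72C_1c_1+C\sqrt{c_1}\bigr)\mu\le\frac\mu2
\]
when $c_1$ is small. By~\eqref{eq:telescope} the test in Step~4 is passed, and $Q^k+h$ is $\frac\mu2$-strongly convex.

Let $d=\|x^k-y\|\le(A+\delta)/\mu$ and $\beta=\|\nabla Z(y)\|+\frac K2d^2$. Then
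\begin{equation}\label{eq:beta}
  \beta\le\zeta_k+\frac{37\Lambda KA^2}{\mu^2}+\frac{K\delta^2}{\mu^2}\le\zeta_k+2D\le\frac A5 .
\end{equation}
Here the middle term is at most $111C_1^2c_1D\le D$ by~\eqref{eq:small}. The next term equals $\theta\delta/N$, which is at most $D$ because $\theta\le N$.

The vector
\[
  \nabla Q^k(y)-\nabla g^{k+1}(y)=\nabla Z(y)-\rho(y;x^k)
\]
is a subgradient of $Q^k+h$ at $y$, and its norm is at most $\beta$. Hence
\begin{equation}\label{eq:step}
  \|x^{k+1}-y\|\le2\beta/\mu .
\end{equation}
Since $-\nabla Q^k(x^{k+1})\in\partial h(x^{k+1})$, it follows that
\begin{align*}
  \sigma_{k+1}(x^{k+1})
  &\le\|\rho(x^{k+1};x^k)\|+\|\nabla Z(x^{k+1})\|\\
  &\le Kd^2+\frac{4K\beta^2}{\mu^2}+\|\nabla Z(y)\|+\frac\mu2\cdot\frac{2\beta}{\mu}\ \le\ 5\beta .
\end{align*}
The last step uses $4K\beta\le KA\le3C_1c_1\mu^2\le\mu^2$. By~\eqref{eq:beta}, the event $\cH_{k+1}$ holds.

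\paragraph{Conclusion.}
By induction, on $\cG$ we have $\sigma_k(x^k)\le A$ for all $k$. The ball in Algorithm~\ref{alg:ml} contains $x_t^\star$, so the projection does not increase the distance to $x_t^\star$. With~\eqref{eq:sigma} and~\eqref{eq:failure}, this proves the high-probability bounds.

On $\cG$ we also have $\sigma_{k+1}(x^{k+1})\le5(\zeta_k+2D)$, and $\cG\subseteq\cH_a$ for every $a$. Minkowski's inequality and~\eqref{eq:long-mean} give $\E\,\mathbf 1_\cG\,\sigma_{k+1}(x^{k+1})^2\le CD^2$. Outside $\cG$, the error is at most the diameter $2RT/n$ of the ball. Therefore
\[
  \E\|\hat x_t-x_t^\star\|^2\le\frac{CD^2}{\mu^2}+\Bigl(\frac{2RT}{n}\Bigr)^2\Pr(\cG^c)\le C\eps_2^2 .\qquad\qed
\]

\section{Proofs of Theorem~\ref{thm:fo} and Proposition~\ref{prop:det}}

\begin{proof}[Proof of Theorem~\ref{thm:fo}]
An iteration makes $O(1)$ calls, and a full gradient is taken once in $m\ge n$ iterations. This gives the number of calls.

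Condition~\eqref{eq:coco} also holds for the interpolated components, because its left side is convex in the interpolation weight and its right side is affine. Let
\[
  u^k=\frac{x^{k+1}-x^k}{\eta},\qquad e^k=v^k-\nabla g^k(x^k),\qquad \alpha=\eta\mu=\frac1{8\kappa_1}.
\]
Let $\tilde u^{k+1}$ and $\tilde e^{k+1}$ be the values that $u^{k+1}$ and $e^{k+1}$ would take with $v^{k+1}=v^k+\Delta^k+d^k$. They are the actual values unless $m$ divides $k+1$. Write $\E_k$ for expectation over the index drawn at iteration $k$. Since $\tilde e^{k+1}=e^k+\Delta^k-\E_k\Delta^k$,
\begin{equation}\label{eq:sarah-e}
  \E\|\tilde e^{k+1}\|^2\le\E\|e^k\|^2+\E\|\Delta^k\|^2 .
\end{equation}
By~\eqref{eq:coco}, $\langle\E_k\Delta^k,u^k\rangle\ge8\,\E_k\|\Delta^k\|^2$. Therefore
\begin{equation}\label{eq:sarah-c}
  \E_k\|u^k-\Delta^k\|^2\le\|u^k\|^2-15\,\E_k\|\Delta^k\|^2 .
\end{equation}

The map $\prox_{\eta h}$ is a contraction with factor $1/(1+\alpha)$. Applied to two successive steps, this gives
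\[
  (1+\alpha)\|\tilde u^{k+1}\|\le\|u^k-\Delta^k\|+\delta .
\]
Square this inequality, use $(X+Y)^2\le(1+\alpha)(X^2+Y^2/\alpha)$, and insert~\eqref{eq:sarah-c}:
\begin{equation}\label{eq:sarah-u}
  (1+\alpha)\,\E\|\tilde u^{k+1}\|^2+15\,\E\|\Delta^k\|^2\le\E\|u^k\|^2+8\kappa_1\delta^2 .
\end{equation}

Put $P_j=\E\|u^{jm}\|^2$ and $W=8m\kappa_1\delta^2$. Since $e^{jm}=0$, summing~\eqref{eq:sarah-e} and~\eqref{eq:sarah-u} gives
\begin{equation}\label{eq:sarah-epoch}
  \E\|\tilde u^k\|^2+15\,\E\|\tilde e^k\|^2\le P_j+W\qquad\text{for }jm<k\le(j+1)m .
\end{equation}
Also $(1+\alpha)^m\ge1+m\alpha\ge8$, so~\eqref{eq:sarah-u} gives $\E\|\tilde u^{(j+1)m}\|^2\le P_j/8+W$. At a full gradient step, $\|u^k\|\le\|\tilde u^k\|+\|\tilde e^k\|$. Hence
\[
  P_{j+1}\le2\Bigl(\frac{P_j}{8}+W\Bigr)+\frac2{15}(P_j+W)\le\frac{P_j}{2}+3W,
\]
and $P_j\le P_0+6W$ for all $j$. With~\eqref{eq:sarah-epoch}, we obtain $\E\|u^k\|^2+\E\|e^k\|^2\le P_0+7W$ for all $k$.

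For $\xi\in\nabla g^0(x^0)+\partial h(x^0)$ we have $x^0=\prox_{\eta h}(x^0-\eta v^0+\eta\xi)$. Thus $\|u^0\|\le\sigma_0(x^0)$. Finally, $-u^k-v^k\in\partial h(x^{k+1})$, so~\eqref{eq:sarah-c} and Jensen's inequality give
\begin{equation}\label{eq:sarah-sigma}
  \sigma_k(x^{k+1})\le\|u^k-\E_k\Delta^k\|+\|e^k\|\le\|u^k\|+\|e^k\| .
\end{equation}
Therefore $\E\,\sigma_k(x^{k+1})^2\le2P_0+14W$, as claimed. If $\kappa_1\le n$, then $m\le57n$ and $m\kappa_1\delta^2\le57\mu^2\eps_1^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
In $n$ iterations the minimizer moves by at most $r=R/b$.

The map $x\mapsto\prox_{h/L}(x-\nabla g^k(x)/L)$ fixes $x_\star^k$ and contracts with factor $\kappa_1/(\kappa_1+1)$. By induction, the error is at most $\kappa_1r$ just after each step, and at most $(\kappa_1+1)r$ between steps.

Cyclic PROXTONE computes $x^{k+1}$ from~\eqref{eq:proxtone} with the models of $g_i^{k+1}$, and refreshes one $z_i$ per iteration. Each $z_i$ equals $x^j$ for some $j$ with $k+1-n\le j\le k$. If all earlier errors are at most $r$, then $\|z_i-x_\star^{k+1}\|\le2r$. The gradient of the model at $x_\star^{k+1}$ is then wrong by at most $2Kr^2$. The subproblem is $\mu$-strongly convex, so
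\[
  \|x^{k+1}-x_\star^{k+1}\|\le\frac{2Kr^2}{\mu}=\frac{2\kappa_2R}{b^2}\le r .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

All four instances use $h=\frac\mu2\|x\|^2$ and the same updates. Put
\[
  \bar n=\lceil n/2\rceil,\qquad w=\lfloor2^{-12}n/b\rfloor,\qquad J=\lfloor T/w\rfloor,\qquad r=\frac{Rw}{2n}.
\]
Then $2^{-14}R/b\le r\le2^{-13}R/b$. Since $J\ge T/(2w)$, we also have
\begin{equation}\label{eq:budget}
  256\,bT\le\bar nJ/4 .
\end{equation}

The first $\bar n$ slots hold unknown functions $g_i$ that never change and satisfy $\nabla g_i(0)=0$. The other slots initially hold zero, so $x_0^\star=0$. Fix $w$ of these other slots. For $j=1,\dots,J$, the $j$-th block of $w$ updates replaces their contents, one at a time, by $-\frac\Gamma2\langle e_j,x\rangle$, where $e_j$ is the $j$-th coordinate vector. Any remaining updates change nothing. Assumption (A2) holds, and
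\begin{equation}\label{eq:stop}
  f_{jw}(x)=\frac\mu2\|x\|^2-\mu r\langle e_j,x\rangle+\frac1n\sum_{i=1}^{\bar n}g_i(x).
\end{equation}

We tell the method all of this and let it make all its calls before reporting any output. Each instance uses at most $nT$ coordinates, and the components ignore the others. Against randomized methods we draw the $g_i$ at random. A lower bound on the average squared error then holds for some fixed instance.

\paragraph{(i) First order methods.}
Write $x=(u,y_1,\dots,y_{\bar n})$ with all blocks in $\reals^J$. Let $U_1,\dots,U_{\bar n}$ be independent uniformly random orthogonal matrices, and let
\begin{equation}\label{eq:hard-ls}
  g_i(x)=\tfrac14\bigl\|\sqrt\mu\,U_iu-\sqrt L\,y_i\bigr\|^2 .
\end{equation}
The Hessian is constant and has norm $(\mu+L)/2\le L$. Setting the gradient of~\eqref{eq:stop} to zero gives
\begin{equation}\label{eq:hard-sol}
  y_i=\gamma U_iu,\quad u=\alpha re_j,\qquad\text{where}\quad
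  \gamma=\frac{\sqrt{\kappa_1}}{2n+\kappa_1},\quad
  \alpha=\Bigl(1+\frac{\bar n}{2n}\bigl(1-\gamma\sqrt{\kappa_1}\bigr)\Bigr)^{-1}\ge\frac23 .
\end{equation}
Thus $x_{jw}^\star$ contains the $j$-th column of every $U_i$, multiplied by $\alpha\gamma r$. Divide the corresponding blocks of the outputs by this known factor to form estimates $\hat U_i$.

A call to $g_i$ is determined by the two products $U_iu$ and $U_i^Ty_i$, and we give both to the method. After $k_i$ calls it knows $U_i$ on a subspace $\cV_i$ of dimension at most $2k_i$, spanned by the vectors $u$ and $U_i^Ty_i$ of those calls. Condition on the method's random seed and on all answers. By induction on the calls and invariance of the uniform measure, the restrictions of the $U_i$ to $\cV_i^\perp$ are independent uniformly random isometries onto $(U_i\cV_i)^\perp$. Each has conditional mean zero and squared Frobenius norm $\dim\cV_i^\perp$. So, whenever $\E\sum_ik_i\le\bar nJ/4$,
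\begin{equation}\label{eq:frobenius}
  \sum_{i=1}^{\bar n}\E\|\hat U_i-U_i\|_F^2\ge\bar nJ-2\,\E\sum_ik_i\ge\frac{\bar nJ}{2}.
\end{equation}
This applies by~\eqref{eq:budget}. For some column $j$,
\[
  \E\|\hat x_{jw}-x_{jw}^\star\|^2\ge(\alpha\gamma r)^2\,\frac{\bar n}{2}\ge c\,\eps_1^2,
\]
where we used $\gamma\ge\sqrt{\kappa_1}/(3n)$.

\paragraph{(ii) Deterministic first order methods.}
Work in $\reals^J$ and run the method with every $g_i=0$. Let $\Pi_i$ be the projector onto the orthogonal complement of the points at which it called $g_i$. The functions $g_i(x)=\frac\mu2x^T\Pi_ix$ give the same answers, and hence the same outputs.

With $\Pi=\frac1n\sum_{i\le\bar n}\Pi_i$, the minimizers of~\eqref{eq:stop} in the two instances are $re_j$ and $r(I+\Pi)^{-1}e_j$. Since $0\preceq\Pi\preceq I$, we have $I-(I+\Pi)^{-1}\succeq\Pi/2$. The trace of $\Pi$ is at least $(\bar nJ-bT)/n\ge3J/8$. So for some $j$ the two minimizers differ by at least $3r/16$ in coordinate $j$. The error is at least half of this on one of the instances.

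\paragraph{The instance for (iii) and (iv).}
A Hessian reveals a quadratic completely, so we need components that can only be learned locally. Work in $\reals^J$, and write $x_{[j]}$ for a coordinate. Let $\varphi(s)=\max\{s-\frac14,0\}^3$. Fix smooth functions $\chi$ and $\omega$ on $[0,\infty)$ such that
\begin{itemize}
\item $\chi=1$ on $[0,3]$ and $\chi=0$ on $[4,\infty)$;
\item $\omega=0$ on $[0,1]$, $0\le\omega''\le1$, and $\omega''=1$ on $[2,\infty)$.
\end{itemize}
For $\xi\in\{0,1\}^J$, define
\[
  \Phi_\xi(x)=C_2\,\omega(\|x\|)+\chi(\|x\|)\sum_{j=1}^J\xi_j\,\varphi(x_{[j]}).
\]

On the ball $\|x\|\le4$, the sum over $j$ has value, gradient and Hessian bounded by $64$, $48$ and $24$, and its Hessian is $6$-Lipschitz. The derivatives of $\chi(\|x\|)$ up to order three, and the second and third derivatives of $\omega(\|x\|)$, are bounded independently of $J$. In particular, the second term of $\Phi_\xi$ has a Hessian bounded by an absolute constant.

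Outside the shell $3\le\|x\|\le4$, both terms have positive semidefinite Hessians. On the shell, the Hessian of $\omega(\|x\|)$ has eigenvalues $\omega''=1$ and $\omega'/\|x\|\ge1/3$. A large absolute constant $C_2$ therefore makes every $\Phi_\xi$ convex. Its gradient and Hessian are then $C_3$-Lipschitz, for an absolute constant $C_3\ge1$.

Given bits $\xi_i=(\xi_{i1},\dots,\xi_{iJ})$, let
\[
  g_i(x)=\mu\vartheta r^2\,\Phi_{\xi_i}(x/r),\qquad \vartheta=\frac{\min\{L,Kr\}}{C_3\,\mu}.
\]
Then (A3) and (A4) hold, and $c\min\{\kappa_1,\kappa_2/b\}\le\vartheta\le n$. A call to $g_i$ at $x$ depends on $\xi_{ij}$ only if $\|x\|<4r$ and $x_{[j]}>r/4$. At most $256$ indices $j$ satisfy this. We give these bits to the method and say that it has \emph{read} them. By~\eqref{eq:budget}, it reads at most $\bar nJ/4$ bits in expectation.

Substitution shows that the minimizer of~\eqref{eq:stop} is
\[
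  x_{jw}^\star=r\,\tau(Y_j)\,e_j,\qquad Y_j=\frac\vartheta n\sum_{i=1}^{\bar n}\xi_{ij},
\]
where $\tau(Y)\in(\frac14,1]$ solves $\tau+Y\varphi'(\tau)=1$. The derivative $\tau'=-\varphi'(\tau)/(1+Y\varphi''(\tau))$ is continuous and negative. Hence $\tau'\le-c_4$ on $[0,4]$ for an absolute constant $c_4>0$.

\paragraph{(iii) Second order methods.}
Let the bits be independent, each equal to $1$ with probability $\pi=\frac12\min\{1,1/\vartheta\}$. Choose $j$ such that the expected number of bits read among $\xi_{1j},\dots,\xi_{\bar nj}$ is at most $\bar n/4$. Let $\nu$ be the number of these bits left unread, and let $Y^0$ be the contribution of the read ones to $Y_j$.

Markov's inequality gives $\Pr(\nu<\bar n/2)\le1/2$. It also gives $\Pr(Y^0>2)\le1/4$, since $\E Y^0\le\E Y_j\le1/2$. So with probability at least $1/4$ we have $\nu\ge\bar n/2$ and $Y^0\le2$. Condition on a seed and answers for which this holds.

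The unread bits keep their original distribution. Thus $\tau(Y_j)=F(X)$, where $X$ is binomial with parameters $(\nu,\pi)$ and $F(X)=\tau(Y^0+\vartheta X/n)$. If $X'$ is binomial with parameters $(\nu-1,\pi)$, then conditioning on one bit at a time gives
\[
  \Cov(F(X),X)=\nu\pi(1-\pi)\,\E\bigl[F(X'+1)-F(X')\bigr].
\]
Every increment of $F$ is negative. With probability at least $1/2$ we have $\vartheta X'/n\le1$. In that case both arguments of $\tau$ lie in $[0,4]$, and the increment is at most $-c_4\vartheta/n$. By the Cauchy--Schwarz inequality,
\[
  \Var F(X)\ge\frac{\Cov(F(X),X)^2}{\Var X}\ge\nu\pi(1-\pi)\Bigl(\frac{c_4\vartheta}{2n}\Bigr)^2\ge\frac{c\,\psi(\vartheta)^2}{n}.
\]
The output is fixed under our conditioning, so its conditional mean squared error is at least $r^2\Var F(X)$. Therefore
\[
  \E\|\hat x_{jw}-x_{jw}^\star\|^2\ge\frac{c\,r^2\psi(\vartheta)^2}{n}\ge c\min\{\eps_1,\eps_2\}^2 .
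\]

\paragraph{(iv) Deterministic second order methods.}
Run the method with all bits zero. For some $j$, at least $3\bar n/4$ of the bits $\xi_{ij}$ are unread. Setting them to $1$ leaves the answers unchanged and raises $Y_j$ from $0$ to at least $3\vartheta/8$. The minimizer at time $jw$ moves by at least $c_4r\min\{3\vartheta/8,\,4\}$. The error is at least half of this on one of the two instances. Since $\kappa_1\ge1$, this proves (iv). \qed

\section{Proof of Corollary~\ref{cor:continual}}

In this section constants may depend on $\mu$, $L$ and $\Gamma$.

\paragraph{Upper bound.}
Solve the first problem with $O(\log(2+1/\epsilon))$ projected gradient steps. Then proceed in phases $M=2,4,8,\dots$, where phase $M$ starts at prefix $M/2$ and covers $M/2<t\le\min\{M,n\}$.

On $\cD$, write $\frac tM\bar F_t$ in the form~\eqref{eq:problem} with $M$ slots. Let $h$ be $\frac\mu8\|x\|^2$ plus the indicator function of $\cD$. Let slot $i$ hold $F_i-\frac\mu8\|x\|^2$ if $i\le t$, and $-\frac\mu8\|x\|^2$ otherwise. Each arrival is an update satisfying (A2). The components have $2L$-Lipschitz gradients, and their average is $\frac\mu4$-strongly convex. Hence~\eqref{eq:coco} holds with $16L^2/\mu$ in place of $L$.

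At the start of a phase, the previous output has mean squared distance at most $2\epsilon/\mu$ from the minimizer. Full proximal gradient steps shrink this distance geometrically. By~\eqref{eq:sarah-sigma} with $e^k=0$, a constant number of them gives a starting point with $\E\,\sigma_0(x^0)^2\le\mu\epsilon/16$.

Now run Algorithm~\ref{alg:fo} with $b=\lceil C/\sqrt{M\epsilon}\rceil$. For large $C$, Theorem~\ref{thm:fo} bounds the mean of $\sigma^2$ at every output by $\mu\epsilon/4$. By~\eqref{eq:sigma} with convexity parameter $\mu/4$, the expected gap of $\frac tM\bar F_t$ is at most $\epsilon/2$. So the expected gap of $\bar F_t$ is at most $\epsilon$. The phase costs $O(M+\sqrt{M/\epsilon})$ calls, and the sum over phases is $O(n+\sqrt{n/\epsilon})$.

\paragraph{Lower bound.}
Let $\bar n=\lceil n/2\rceil$, take an integer $1\le J\le n-\bar n$, and put $w=\lfloor(n-\bar n)/J\rfloor$. Use the variables and random matrices of~\eqref{eq:hard-ls}, and let $\cD$ be the ball of radius $\Gamma/(2\mu)$ about the origin. The first $\bar n$ functions are
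\[
  F_i(x)=\frac\mu2\|x\|^2+\frac\mu4\|U_iu-y_i\|^2 .
\]
They are followed, for $j=1,\dots,J$, by $w$ copies of
\[
  \frac\mu2\|x\|^2-\frac\Gamma4\langle e_j-e_{j-1},u\rangle,\qquad\text{with }e_0=0 .
\]
Any remaining functions equal $\frac\mu2\|x\|^2$. All of them are $\mu$-strongly convex and have $2\mu$-Lipschitz gradients bounded by $\Gamma$ on $\cD$.

At $t=\bar n+jw$, the prefix average has the form~\eqref{eq:stop}, with $t$ in place of $n$, with $\kappa_1=1$ in~\eqref{eq:hard-ls}, and with $r=\Gamma w/(4\mu t)$. Its unconstrained minimizer has norm at most $r$, so it lies in $\cD$. By~\eqref{eq:hard-sol}, its blocks are $y_i=\gamma_jU_ie_j$ for a known number $\gamma_j\ge c/(nJ)$.

Suppose a method makes at most $\bar nJ/4$ calls in expectation. By~\eqref{eq:frobenius}, one of these $J$ outputs has mean squared error at least $c/(nJ^2)$. By strong convexity, its expected gap is at least $c_5/(nJ^2)$ for a constant $c_5>0$. This exceeds $\epsilon$ when
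\[
  J=\Bigl\lfloor\min\Bigl\{n-\bar n,\ \sqrt{\frac{c_5}{2n\epsilon}}\Bigr\}\Bigr\rfloor,
\]
and this $J$ is at least $1$ for $\epsilon\le c_5/(2n)$. Hence more than $\bar nJ/4=\Omega(\min\{n^2,\sqrt{n/\epsilon}\})$ calls are needed. \qed

\section{Proof of Theorem~\ref{thm:iid}}

We first bound the motion of the minimizer. Let $0<t-s\le n$, and condition on the components shared by $f_s$ and $f_t$. Then $x_s^\star$ and $x_t^\star$ are the same function of two groups of $t-s$ independent components, so they have the same conditional mean. Changing one component moves a minimizer by at most $R/n$. Each of the two Doob martingales therefore has $t-s$ increments of norm at most $R/n$.

A martingale in a Euclidean space with $w$ increments of norm at most $B$ moves by more than $u$ with probability at most $2\exp(-u^2/(2wB^2))$~\cite[Theorem~3.5]{pinelis}. Take a union bound over $s$ and $t$, and use the triangle inequality when $n<t-s\le N$. With probability at least $1-e^{-\Lambda}$,
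\begin{equation}\label{eq:diffusive}
  \|x_t^\star-x_s^\star\|\le\varrho\sqrt{w/N}\quad\text{whenever }0\le t-s\le2w\le N,
  \qquad\text{where }\varrho=CR\sqrt{\Lambda/n}.
\end{equation}
Fix data satisfying~\eqref{eq:diffusive}. The lists $S_a$ are independent of the data.

Put $A'=C_6\sqrt\Lambda\,K\varrho^2/(\mu\sqrt N)$ for a large absolute constant $C_6$. The quantity $\sqrt\Lambda\,K\varrho/\mu=C\kappa_2\Lambda/\sqrt n$ is as small as we wish by the hypothesis on $n$. In particular, we may assume $A'\le\varrho/\sqrt N$. We repeat the induction of Appendix~\ref{app:ml}, with $\cH_k$ now the event that $\|x^j-x_j^\star\|\le A'$ for all $j\le k$.

Let $a\in\cC(k)$, $\lambda=w(a)/N$ and $y=x_{k+1}^\star$. On $\cH_a$, both $x^a$ and $x^{a'}$ lie within $2\varrho\sqrt\lambda$ of $y$, by~\eqref{eq:age} and~\eqref{eq:diffusive}. Hence $\|X_i\|\le4K\varrho^2\lambda$ and $\|Y_i\|\le4K\varrho\sqrt\lambda$. On $\cH_k$, summing the second bound over the nodes gives $\|\nabla^2Z\|\le CK\varrho\le\mu/2$.

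By the second expression in Lemma~\ref{lem:bernstein} and the same union bound as before, outside an event of probability $4pT^3e^{-5\Lambda}\le e^{-\Lambda}$,
\[
  \|\nabla Z_a(y)\|\le C\lambda^{1/4}K\varrho^2\sqrt{\Lambda/N}
\]
for all pairs $(k,a)$ for which $\cH_a$ holds. On $\cH_k$ we also have $\|x^k-y\|\le2\varrho/\sqrt N$. Inequality~\eqref{eq:step} needs only $\|\nabla^2Z\|\le\mu/2$, and it gives
\[
  \|x^{k+1}-y\|\le\frac2\mu\Bigl(CK\varrho^2\sqrt{\frac\Lambda N}+\frac{2K\varrho^2}{N}\Bigr)\le A'
\]
once $C_6$ is large enough. This completes the induction, and $A'\le C\kappa_2R(\Lambda/n)^{3/2}$. \qed

\end{document}
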